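# Certified Minimal Gated Unit networks approximate stable linear parameter-varying systems with size polylogarithmic in the memory length

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated recurrent networks used in control are often required to satisfy a weight inequality that certifies incremental input-to-state stability. We bound what this requirement costs in network size, for the Minimal Gated Unit (MGU) and the infinity-norm certificate of De Carli et al. Consider a linear parameter-varying system with bounded inputs, whose coefficients are computed from the input by a circuit of size $s$ and whose $k$-step transition matrices have norm at most $M(1-1/T)^k$. We prove that a certified MGU network with $P=\mathrm{poly}(s,\log(MT/\varepsilon))$ hidden units reproduces its response from rest within $\varepsilon$ at all times. The certificate holds with margin $1/(PT)$, which is optimal up to a factor polynomial in $P$. The network has no recurrent matrices, although the system may be resonant and its matrices need not commute. Nonlinear systems that contract in the Euclidean norm are also covered, at an extra cost polynomial in the product of $T$ and the Lipschitz constant of the nonlinearity. These are existence results: the polynomials have high degree, and the weights may be as large as $2^P$.

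## 1 Introduction

Gated *Recurrent Neural Networks (RNNs)* are common black-box models in system identification. A model that is to be placed in a predictive controller or an observer is usually required to have *Incremental Input-to-State Stability (δISS)*. The property is enforced through an inequality on the weights, which we call a *certificate*. Certificates are available for long short-term memory networks [1], for Gated Recurrent Unit (GRU) networks [2], and for the *Minimal Gated Unit (MGU)* of [3], analyzed by De Carli et al. [4].

A certificate is only a sufficient condition, and there is evidence that it is costly. On a test sequence of the Silverbox benchmark, a resonant circuit, [4] reports errors of 24.38 mV for a certified GRU network and 6.88 mV for a certified MGU network, against 2.80 mV for an unconstrained GRU network. In [5], the same authors obtain δISS by deleting the recurrent matrices of a related architecture, and argue that depth makes up for the loss. Both works lead to one question: *how large must a certified network be to imitate a given stable system?*

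The known results suggest a size that grows at least linearly with the memory length $T$. Universality theorems for fading-memory systems [6, 7] are qualitative, and storing the relevant past takes about $T$ states. A linear model with a real diagonal state matrix needs $\Omega(T)$ states for a single resonance [8]. Input-gated diagonal networks face algebraic obstructions to exact state tracking [9, 10]. Stacking them restores expressivity on a finite horizon [11], and $O(\log T)$ layers suffice for words of length $T$, but the construction in [12] uses a state dimension exponential in $T$.

Efficient constructions of logarithmic depth exist when the time index is available [13, 14]. A certified network has no such clock. It forgets its initial state, and under a periodic input it settles to a trajectory with the same period. To our knowledge, no size bound polylogarithmic in $T$ was known for certified networks on an infinite horizon, even for one resonance.

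### 1.1 Contributions

1. We prove that every exponentially stable *Linear Parameter-Varying (LPV)* system whose coefficients are given by a circuit is approximated, uniformly over all times and all unit-bounded inputs, by a certified MGU network. Its size is *polynomial in the circuit size and polylogarithmic in the memory length, the overshoot and the inverse accuracy* (Theorem 1).
2. We show that the certified decay rate of each layer matches that of the system up to a factor polynomial in the network size, and that it cannot be larger by more than such a factor (Proposition 2).
3. We extend the result to nonlinear Euclidean contractions. The size stays polylogarithmic in $T$ when the nonlinearity is comparable to the damping (Theorem 2).

The main step is a way to evaluate a stable matrix recurrence using only scalar nonnegative gates and no clock (Theorem 3). It borrows several ideas. Products are formed along a binary tree, as in [13, 14]. The alternative between usable time marks and a repetitive signal is inspired by marker and symmetry-breaking arguments for finite alphabets [15, 16], and reset cascades [17] are the finite-state analogue of our networks. We also use reduced rank extrapolation [18], Richardson extrapolation, the standard emulation of arithmetic by tanh units [19], and waveform relaxation [20].

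### 1.2 Paper organization

Section 2 fixes the notation and the problem. Section 3 recalls the MGU network and its certificate. Section 4 states the approximation theorems, and Section 5 gives the construction behind them. Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries and problem statement

### 2.1 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the infinity norm, and likewise for the induced matrix norms. The norm $\|\cdot\|_1$ is the sum of the moduli of the entries of a vector, or of the coefficients of a polynomial. The sigmoid is $\sigma$, its inverse is $\operatorname{logit}$, and $\odot$ is the element-wise product. We put $\operatorname{sat}(r)=\min\{\max\{r,0\},1\}$, and $\operatorname{dist}(r)$ is the distance from $r$ to $\mathbb Z$. Time intervals consist of integers. The symbol $\mathrm{poly}$ denotes a polynomial with absolute coefficients.

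On signals, $q$ is the unit delay and $\nabla=1-q$. For a linear operator $U$ and integers $j\ge0$, $n\ge1$, Newton's formula reads

$$U^j-\sum_{\nu<n}\binom j\nu(U-1)^\nu=\sum_{i=0}^{j-n}\binom{j-1-i}{n-1}U^i(U-1)^n. \tag{1}$$

The coefficients on the right sum to $\binom jn$.

**Definition 1 (Gated circuit).** Let $\Omega=2^N$ and $1/2\le\lambda\le1-1/\Omega$. A circuit of *size* $N$ and *retention* $\lambda$ is a list of at most $N$ scalar signals on $\mathbb Z$, all bounded by $\Omega$. Each signal is an input, or is obtained from earlier signals $v,w$ as one of the following:

- an affine combination with coefficients bounded by $\Omega$, or $vw$, $\max\{v,0\}$, $\tanh v$;
- $1/v$ or $\ln v$, where $v\ge1/\Omega$;
- the delayed signal $qv$;
- the bounded solution of $h_k=v_kh_{k-1}+w_k$, where the *gate* $v$ takes values in $[0,\lambda]$.

The bounds need only hold for the input sequences under consideration, which we call admissible.

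A map has *complexity* $s$ on a set if a circuit of size $s$ without delays or recurrences computes it there, each input and output component being a signal of the list. Polynomials and feedforward tanh or ReLU networks are examples.

### 2.2 Problem statement

Let $\mathcal U=[-1,1]^{n_u}$. The main target is the LPV system

$$x_k=A(u_k)x_{k-1}+b(u_k),\qquad x_{-1}=0,\quad x_k\in\mathbb R^d,\quad u_k\in\mathcal U. \tag{2}$$

Scheduling variables are treated as inputs. The class contains linear time-invariant, switched linear and bilinear systems.

**Definition 2.** Let $M\ge1$ and $T\ge2$. System (2) is *$(M,T)$-stable along* an input sequence if

$$|A(u_k)\cdots A(u_{j+1})|\le M(1-1/T)^{k-j}\quad\text{for all }-1\le j<k. \tag{3}$$

Uniform exponential stability means that (3) holds along all inputs for some $M$ and $T$. We seek a small certified network whose output stays close to $x_k$ for every $k\ge0$.

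## 3 Minimal gated unit networks

An MGU layer with input $\tilde u_k$ is

$$\begin{aligned}f_k&=\sigma(W_f\tilde u_k+R_fh_{k-1}+b_f),\\ h_k&=(1-f_k)\odot h_{k-1}+f_k\odot\tanh\big(W_{\tilde h}\tilde u_k+R_{\tilde h}(f_k\odot h_{k-1})+b_{\tilde h}\big).\end{aligned}$$

Our $h_k$ is the $h_{k+1}$ of [4]. In a network of $L$ layers, the first layer reads $u_k$, layer $l$ reads $h_k^{(l-1)}$, and the output is $y_k=W_yh_k^{(L)}+b_y$. Hidden states that start in the unit cube remain there. For each layer, put

$$\begin{aligned}\bar\sigma_f&=\sigma(\|[W_f\ R_f\ b_f]\|),\qquad \varsigma=\bar\sigma_f\|R_{\tilde h}\|+\tanh(\|[W_{\tilde h}\ R_{\tilde h}\ b_{\tilde h}]\|)+1,\\ \alpha&=\bar\sigma_f+\bar\sigma_f^2\|R_{\tilde h}\|+\tfrac14\|R_f\|\varsigma,\qquad \beta=\bar\sigma_f\|W_{\tilde h}\|+\tfrac14\|W_f\|\varsigma.\end{aligned}$$

By the proof of [4, Theorem 2], two trajectories of the layer, with states and inputs in the unit cubes, satisfy

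$$\|h^{\rm a}_k-h^{\rm b}_k\|\le\alpha\|h^{\rm a}_{k-1}-h^{\rm b}_{k-1}\|+\beta\|\tilde u^{\rm a}_k-\tilde u^{\rm b}_k\|. \tag{4}$$

If $\alpha<1$ in every layer, the network is δISS [4, Theorem 4].

**Definition 3.** A network is *certified with margin* $\mu>0$ if $\alpha\le1-\mu$ in every layer. It has *size* $P$ if it has at most $P$ hidden units in total and all its parameters have modulus at most $2^P$. It is *feedback-free* if $R_f=R_{\tilde h}=0$ in every layer.

A feedback-free layer has $\alpha=\bar\sigma_f$. It is a minGRU layer [21] with a tanh candidate. The next result lets us work with circuits in place of networks.

**Proposition 1 (From circuits to networks).** Take a circuit of size $N$ and retention $\lambda$. Let its inputs be the unit step $\mathbb 1_{k\ge0}$ and the components of $u_k\in\mathcal U$, with $u_k=0$ for $k<0$. For $\varepsilon\in(0,1/2)$ there is a feedback-free MGU network of size $P=\mathrm{poly}(N,\log(1/\varepsilon))$, certified with margin $(1-\lambda)/P$, with the following property. From the zero state, its output is within $\varepsilon$ of a prescribed vector of circuit signals, for all $k\ge0$ and all admissible inputs.

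## 4 Approximation properties of certified MGU networks

### 4.1 Linear parameter-varying systems

**Theorem 1 (Approximation of LPV systems).** There is an absolute constant $C$ with the following property. Let the pair $(A,b)$ in (2) have complexity $s$ on $\mathcal U$. Let $M\ge1$, $T\ge2$, $\varepsilon\in(0,1/2)$, and

$$P=\big(s+\log_2(MT/\varepsilon)\big)^C.$$

There is a feedback-free MGU network of size $P$, certified with margin $1/(PT)$, whose output from the zero state satisfies

$$\sup_{k\ge0}|y_k-x_k|\le\varepsilon$$

for every input sequence in $\mathcal U$ along which (2) is $(M,T)$-stable.

The theorem does not assume commuting matrices, slowly varying inputs or a quadratic Lyapunov function. The network is δISS for all inputs in $\mathcal U$, including those along which the system is unstable.

**Remark 1.** Let $u_k$ list the entries of a matrix $A_k$ and a vector $b_k$. Then a single network of size $\mathrm{poly}(d,\log(T/\varepsilon))$ evaluates every recurrence $x_k=A_kx_{k-1}+b_k$ with $|A_k|\le1-1/T$ and $|b_k|\le1$.

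**Remark 2.** Let $A$ be $1-1/T$ times a plane rotation by an angle $\omega$ with $|\sin\omega|\ge0.2$, and let $b(u)=(u,0)^\top$. By [8, Theorem 1], a stable linear model with a real diagonal state matrix needs at least $\lfloor t/9\rfloor-1-4\varepsilon$ states, where $t=\lfloor T/2\rfloor$, to reproduce the first coordinate within $\varepsilon$. The network of Theorem 1 also has only real poles, since its state Jacobian is triangular with diagonal entries in $(0,1)$. Yet it needs only $\mathrm{poly}(\log(T/\varepsilon))$ units.

**Proposition 2 (Initial states and optimality of the margin).** Consider any MGU network of size $P$ that is certified with margin $\mu$.

1. For the same input in $\mathcal U$ and any two initial states in the unit cube, $\|y_k^{\rm a}-y_k^{\rm b}\|\le(2^P/\mu)^{O(P)}e^{-\mu k/2}$.
2. Let $T\ge2$ be an integer. If the network reproduces $x_k=(1-1/T)x_{k-1}+u_k/T$ within $1/10$ for all inputs and times, then $\mu=O\big(P(P+\log T)/T\big)$.

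In Theorem 1, a nonzero initial state of the network therefore changes the output by less than $\varepsilon$ after $T\,\mathrm{poly}(P)$ steps.

### 4.2 Nonlinear systems

**Theorem 2 (Approximation of nonlinear contractions).** Let $T\ge2$ and $\varepsilon\in(0,1/2)$. Consider

$$x_k=A(u_k)x_{k-1}+\Psi(x_{k-1},u_k),\qquad x_{-1}=0,$$

and assume that $|x_k|\le1$ for all inputs in $\mathcal U$. On $\{|x|\le2\}\times\mathcal U$, assume that $(A,\Psi)$ has complexity $s$, that $\Psi$ is continuously differentiable in $x$, and that

$$|A|\le1-1/T,\qquad|A+\partial_x\Psi|\le1-1/T,\qquad|\partial_x\Psi|\le\Lambda.$$

Then the conclusion of Theorem 1 holds for all inputs in $\mathcal U$, with $P=\big(s+\Lambda T+\log_2(T/\varepsilon)\big)^C$ for an absolute constant $C$.

Lightly damped, weakly nonlinear oscillators correspond to $\Lambda=O(1/T)$. When $\Lambda$ is of order one, the bound is only polynomial in $T$.

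## 5 Clock-free construction

In this section $A_k$ and $b_k$ are input signals on $\mathbb Z$, $T\ge2$ is a power of two, and $\rho=1-1/T$.

**Assumption 1.** $|A_k\cdots A_{j+1}|\le M\rho^{k-j}$ for all $j<k$, and $|b_k|\le1/M$ for all $k$.

Let $x$ be the bounded solution of $x_k=A_kx_{k-1}+b_k$. Fix $\varepsilon\in(0,1/2)$ and a large absolute constant $n_0$, and set

$$n=\lceil n_0+d\log_2(2T)+\log_2(M/\varepsilon)\rceil,\quad \eta=\frac{2^n}{n!},\quad K=n^3T,\quad J=\log_2T.$$

Let $H$ be the least power of two with $H\ge130K(J+2)$, and let $\lambda=2^{-1/H}$. Then $1/(2H)\le1-\lambda\le1/H$. A circuit is *small* if it has size $\mathrm{poly}(n)$ and retention $\lambda$.

**Theorem 3 (Clock-free evaluation).** There is a small circuit with inputs $A$ and $b$, depending only on $(d,M,T,\varepsilon)$, whose output is within $\varepsilon$ of $x_k$ for all $k\in\mathbb Z$ whenever Assumption 1 holds.

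The construction works through the time scales $1,2,4,\dots,T$. At each scale it monitors a smoothed Gram matrix of filtered signals. If the rate of change of this matrix fluctuates, it supplies time marks with which the next scale can be computed. If the matrix drifts steadily, it serves as a clock. If it stands still, the filtered signals obey a fixed linear relation, from which $x$ can be extrapolated. In every case $x$ becomes known at least once every $H$ steps, and these moments provide the time marks needed to fill the gaps.

### 5.1 Adapted norms

We write $a\lesssim a'$ if $a\le2^{O(n)}a'$, with an absolute constant independent of $n_0$. Thus $M$, $T^d$, $H$ and $1/\varepsilon$ are all $\lesssim1$. Since $\eta$ decays faster than any exponential, a quantity $\lesssim\sqrt\eta$ is at most $\varepsilon/2$ once $n_0$ is large. Note also that $2^{-n^2}\le\eta$.

For $a\in\mathbb C^d$, define $|a|_k=\sup_{j\ge k}\rho^{k-j}|A_j\cdots A_{k+1}a|$. Then

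$$|a|\le|a|_k\le M|a|,\qquad|A_ka|_k\le\rho|a|_{k-1}.$$

Put $\theta=1-1/(2T)$, so that $\rho\le\theta^2$ and $\theta^K\le\eta$. For a bounded signal $v$, let

$$(Sv)_k=A_kv_{k-1},\qquad\|v\|_*=\sup_k|v_k|_k,\qquad[v]_k=\sup_{t\le k}\theta^{k-t}|v_t|_t.$$

We have $\|Sv\|_*\le\rho\|v\|_*$ and $[Sv]_k\le\theta[v]_k$. Moreover $\|b\|_*\le1$, $x=(1-S)^{-1}b$ and $\|x\|_*\le T$.

A pair of bounded signals $(A',b')$ has *rate* $\rho'<1$ if $|A'_ka|_k\le\rho'|a|_{k-1}$ for all $k$ and $a$. We write $x'$ for the bounded solution of its recurrence.

### 5.2 Relays

A *relay* runs a matrix recurrence between resets. A scalar *control* $\chi$ decides when it is reset to a *reference* $v$.

**Proposition 3 (Relay).** Let $(A',b')$ have rate $\rho'$, and let $b'$, $v$ and $\chi$ be bounded by $2^{\mathrm{poly}(n)}$. A small circuit computes exactly

$$z_k=(1-r_k)(A'_kz_{k-1}+b'_k)+r_kv_k. \tag{5}$$

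Here $r_k\in[0,1]$ equals $1$ at least once in any $2H$ consecutive steps, and $r_k=\operatorname{sat}(\chi_k)$ whenever $\chi_t\ge2$ for some $t\in[k-H,k]$. For every $k$ there is $t\le k$ with

$$r_t>0,\qquad|z_k-x'_k|_k\le\rho'^{\,k-t}|v_t-x'_t|_t. \tag{6}$$

**Definition 4.** A scalar signal $w$ is *$Q$-sparse* if no interval $[t,t+Q]$ contains $n+1$ times at which $|w|>1$ with alternating signs. It *fires* on an interval if it takes there a value $\ge3$ and a value $\le-3$. It is *armed* at $k$ if it fires on $[k-H,k]$.

**Proposition 4 (Relay chain).** Suppose that $\mathrm{poly}(n)$ $Q$-sparse signals are given, and let $D\le Q\,\mathrm{poly}(n)$ be a positive integer. Let $(A',b')$ have rate $\rho'$, with $\|b'\|_*\le1-\rho'$. A small circuit computes a signal $z$ with $\|z\|_*\le1$ and $\|z-x'\|_*\le1$. If one of the given signals is armed throughout $[k-D,k]$, then $|z_k-x'_k|_k\le\rho'^{\,D}$.

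### 5.3 Levels and pacemakers

We define levels $j=0,\dots,J$ recursively. At level $j$, put

$$Q=2^j,\qquad m=n+d,\qquad F=\big(1+nQ(1-S)\big)^{-1}.$$

The signal $Fv$ solves the recurrence with $A'=\rho'A$ and $b'=(1-\rho')v$, where $\rho'=nQ/(nQ+1)$. The series $F=(1-\rho')\sum_i(\rho'S)^i$ gives

$$\|Fv\|_*\le\|v\|_*,\qquad[Fv]_k\le\Big(1-\frac1{3T}\Big)[v]_k,\qquad nQ(S-1)F=F-1. \tag{7}$$

Set $X^0=b$. For $i=1,\dots,m$, let $X^i$ be the approximation of $FX^{i-1}$ given by Proposition 4, with $D=n^3Q$ and the pacemakers of level $j-1$ defined below. At level $0$, use instead the first $D=n^3$ terms of the series for $F$. This gives the bounds of Proposition 4 at all times.

Let $X_k$ be the $d\times m$ matrix with columns $X^1_k,\dots,X^m_k$, and define

$$G=(1+Q\nabla)^{-n}(X^\top X)=\sum_{i\ge0}\gamma_iq^i(X^\top X). \tag{8}$$

Each entry is computed by $n$ recurrences with the constant gate $Q/(Q+1)$. The weights $\gamma_i$ are the distribution of a sum of $n$ independent geometric variables of mean $Q$. Each $G_k$ is positive semidefinite, with entries in $[-1,1]$.

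Let $\mathcal K=\{12\eta\,2^i:i=0,1,\dots\}\cap(0,4]$. The *pacemakers* of level $j$ are the signals

$$w=6\nabla g/\kappa-9,\qquad g\text{ an entry of }G\text{ or }-G,\quad\kappa\in\mathcal K. \tag{9}$$

**Proposition 5 (Levels).** The pacemakers of level $j$ are $2^j$-sparse. If $j=0$, or if a pacemaker of level $j-1$ is armed throughout $[k-2K,k]$, then at level $j$

$$|X^i_k-(F^ib)_k|_k\le m\eta,\qquad i=1,\dots,m. \tag{10}$$

### 5.4 Candidate estimates

The circuit forms three kinds of *candidates* for $x$.

- **Top level.** Apply Proposition 4 to $(A,b/T)$, with $\rho'=\rho$, $D=K$ and the pacemakers of level $J$. Multiply the result by $T$.
- **Drift.** For every level and every pair $(g,\kappa)$ in (9), run a relay for $(A,b)$ with reference $0$ and control $\chi=16\operatorname{dist}\big(g/(64K\kappa)\big)-4$.
- **Extrapolation.** For every level, let $\hat c_k\in\mathbb R^m$ minimize $c^\top(G_k+\eta I)c$ subject to $\sum_ic_i=1$, and take

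$$z_k=nQ\sum_{i=1}^m\hat c_{k,i}\sum_{l=1}^iX^l_k. \tag{11}$$

The vector $\hat c_k$ is $(G_k+\eta I)^{-1}\mathbf 1$ divided by the sum of its entries. Gaussian elimination computes it with a small circuit, because all Schur complements of $G_k+\eta I$ lie between $\eta I$ and $(m+1)I$. Comparison with a coordinate vector gives $\eta|\hat c_k|^2\le2$. Hence every candidate has norm $\lesssim\eta^{-1/2}$ at all times.

**Proposition 6 (A silent level reveals the state).** Suppose that, at some level, (10) holds throughout $\mathcal I=[t_0,t_0+128K]$ and no pacemaker of that level fires on $\mathcal I$. Then some candidate $z$ satisfies $|z_k-x_k|_k\lesssim\sqrt\eta$ at $K+1$ consecutive times of $\mathcal I$.

The circuit identifies an accurate candidate from its residual $z_k-A_kz_{k-1}-b_k$, and uses it as the reference of one last relay.

## 6 Conclusion

For exponentially stable LPV systems given by circuits, the δISS certificate of [4] can be met with a number of units polynomial in the description of the system and polylogarithmic in its memory length. This holds on an infinite horizon, with a nearly optimal margin and without recurrent matrices. The same is true for weakly nonlinear Euclidean contractions. In this asymptotic sense, resonances and noncommuting dynamics are no obstacle to certified models.

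We have not optimized the exponent $C$, and we report no experiments. The weights and the certified input gain can be very large, and nothing here shows that training finds such networks. We leave open whether the same number of units suffices with weights polynomial in $T$.

## Appendix A. Proofs

The proofs of Theorems 1 and 2 use Theorem 3, which is proved last from Propositions 3–6.

**Proof of Proposition 1.** We rewrite the circuit in a fixed number of rounds. Before each round, clip the gates and the arguments of $1/\cdot$ and $\ln$ to their ranges. This changes nothing on admissible inputs. Each operation is then Lipschitz in the supremum norm, with constant $\Omega^{O(1)}$, on signals bounded by $2\Omega$.

Suppose that operations are replaced by subcircuits that are $\delta$-accurate on such signals, with $\delta$ small. By induction along the list, every signal moves by at most $\Omega^{O(N)}\delta$. It therefore suffices to give replacements of size $\mathrm{poly}(N,\log(1/\delta))$. Below, the integers $p,p'$ and $\log(1/\kappa)$ are of this order and are chosen anew in each round.

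*Step 1: zero initial memory.* For $k<0$, each signal $v$ equals a constant $v^-$. Replace $qv$ by $v^-+q(v-v^-)$. Replace a recurrence $h$ by $h^-+h'$, where $h'_k=v_kh'_{k-1}+w_k-(1-v_k)h^-$. All delays and recurrences now store zero at time $-1$. From here on we run the circuit for $k\ge0$ only, where the step is the constant $1$.

*Step 2: gates away from zero.* Put $\xi_i=i/(8p)$. If a polynomial $\Theta$ satisfies $|\Theta|\le B$ on the complex disk $|\xi|\le1/2$, then

$$\Big|\Theta(0)-\sum_{i=1}^p(-1)^{i-1}\binom pi\Theta(\xi_i)\Big|\le3^{-p}B. \tag{12}$$

Indeed, the left side is a $p$-th finite difference, which Cauchy's estimate bounds by $(8p)^{-p}p!\,(8/3)^pB$.

Let $\Theta(\xi)$ be the value at time $k$ of the recurrence with gate $v+\xi(\lambda-v)$. This gate has modulus at most $\lambda$, so we may take $B=2\Omega/(1-\lambda)$ for all $k$. By (12), each recurrence can be replaced by $p$ recurrences with gates in $[1/(16p),\lambda]$.

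*Step 3: recurrences as pairs of units.* Put $\mu=\frac12\min\{1-\lambda,1/(16p)\}$ and $\ell=\operatorname{logit}(1-\mu)$. For a recurrence $h_k=v_kh_{k-1}+w_k$, let $f=1-v\in[2\mu,1-2\mu]$ and

$$r_k=\frac{\operatorname{logit}f_k}\ell,\qquad r_{-1}=0,\qquad r'_k=\frac{r_k-\mu r_{k-1}}{1-\mu}.$$

Then $|r_k|\le1-(\ln2)/\ell$. Since $\mu\le1/32$, we have $\mu\ell<0.11$, and so $|r'_k|\le1-1/(3\ell)$. The circuit can thus compute $w'=\operatorname{artanh}r'$ and $w''=\kappa w/f$. The signal $r$ satisfies the first equation of the *cell*

$$\begin{aligned}r_k&=(1-\sigma(\ell))\,r_{k-1}+\sigma(\ell)\tanh w'_k,\\ \bar h_k&=(1-\sigma(\ell r_k))\,\bar h_{k-1}+\sigma(\ell r_k)\tanh w''_k,\end{aligned}$$

and $\sigma(\ell r_k)=f_k$. Hence $\bar h/\kappa$ approximates $h$ with error at most $\kappa^2\sup|w/f|^3$. A cell consists of two MGU units in consecutive layers. It is Lipschitz in $(w',w'')$ with constant $O(\ell/\mu)$, so we may treat it as one operation in later rounds.

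*Step 4: static operations.* On $[1/\Omega,\Omega]$, use

$$\frac1v\approx\frac1\Omega\prod_{i=0}^{p-1}\Big(1+(1-v/\Omega)^{2^i}\Big),\qquad\ln v=\ln\Omega+\sum_{i=0}^{2N-1}\ln\min\Big\{\max\Big\{\frac{2^iv}\Omega,\frac12\Big\},1\Big\}.$$

The product has error $(1-v/\Omega)^{2^p}/v$. The logarithm on $[1/2,1]$ is replaced by a Taylor polynomial at $1$. Then, in this order, substitute

$$\max\{v,0\}\approx\frac v2\Big(1+\tanh\frac v\kappa\Big),\qquad vw=\frac{(v+w)^2-(v-w)^2}4,$$

$$v^2\approx\frac{\tanh(1+\kappa v)+\tanh(1-\kappa v)-2\tanh1}{\kappa^2\tanh''(1)},\qquad qv\approx\frac{q\tanh(\kappa v)}\kappa.$$

Each error is at most $\kappa\,\Omega^{O(1)}$. Only affine operations, $\tanh$, $q\tanh$ and cells remain.

*Step 5: layers.* Give each non-affine operation its own layer, and each cell two layers. Carry the inputs and all earlier results through each layer by $v\approx\tanh(\kappa v)/\kappa$. Absorb the affine operations into the candidate weights and the output layer.

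Finally, replace each $\tanh v$ or $q\tanh v$ outside a cell by $p'$ units in the same layer:

$$h^i_k=\xi_ih^i_{k-1}+(1-\xi_i)\tanh v_k,\qquad\xi_i=i/(8p').$$

Let $\Theta_k(\xi)=\sum_{j=0}^k\xi^j\tanh v_{k-j}$, with $\Theta_{-1}=0$. Then $\Theta_k(\xi_i)=h^i_k/(1-\xi_i)$. By (12), $\tanh v_k=\Theta_k(0)$ is a linear combination of the $h_k^i$, up to an error $2\cdot3^{-p'}$. Since $\Theta_{k-1}(\xi_i)=(\Theta_k(\xi_i)-\Theta_k(0))/\xi_i$, the same holds for the delayed value $\Theta_{k-1}(0)$, up to $O(p'(2/3)^{p'})$. These combinations enter only candidate and output weights.

Every row of $[W_f\ b_f]$ now has $1$-norm $\ell$ or $\operatorname{logit}(1-\xi_i)$. Hence $\alpha=\bar\sigma_f\le1-\min\{\mu,1/(8p')\}$ in every layer. ∎

**Proof of Theorem 1.** Round $T$ up to a power of two, which preserves (3). Put $B=M\sqrt d\,2^s$. The signals $A_k=\mathbb 1_{k\ge0}A(u_k)$ and $b_k=\mathbb 1_{k\ge0}b(u_k)/B$ satisfy Assumption 1. Apply Theorem 3 with accuracy $\varepsilon/(2B)$, multiply the output by $B$, and apply Proposition 1 with accuracy $\varepsilon/2$. Since $d\le s$, we have $n\le\mathrm{poly}(s,\log(MT/\varepsilon))$. The margin follows from $1/(1-\lambda)\le2H\le T\,\mathrm{poly}(n)$. ∎

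**Proof of Proposition 2.** Let $E_l=\sup_{k\ge-1}(1-\mu/2)^{-k-1}\|h_k^{(l),\rm a}-h_k^{(l),\rm b}\|$ and $E_0=0$. Since $1-\mu\le(1-\mu/2)^2$, induction on $k$ in (4) gives $E_l\le\max\{2,2\beta E_{l-1}/\mu\}$. For $l\ge2$ we have $\beta\le2^{O(P)}$, and $\|W_y\|\le P2^P$. This proves the first claim.

For the second, compare the zero input with an input that equals $1$ for a long time and then $0$ for $T$ steps. Since $(1-1/T)^T\ge1/4$, the two network outputs then differ by at least $1/30$. The first claim, applied from the switching time, gives $\mu T=O(P^2+P\log(1/\mu))$. Either $\mu\le1/T$ or $\log(1/\mu)\le\log T$, and the bound follows in both cases. ∎

**Proof of Theorem 2.** Round $T$ up to a power of two. Put $\rho=1-1/T$, $A_k=A(u_k)$ and $\vartheta=\min\{1,2\Lambda^2T\}$, and extend $x$ by zero to $k<0$. Given a signal $x'$ with $E'=\sup_k|x'_k-x_k|\le1$, define $x''_k=0$ for $k<0$ and

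$$x''_k=(1-\vartheta)A_kx''_{k-1}+\vartheta A_kx'_{k-1}+\Psi(x'_{k-1},u_k),\qquad k\ge0. \tag{13}$$

Let $e'$ and $e''$ be the errors of $x'$ and $x''$ at time $k-1$, and put $a=(1-\vartheta)e''+\vartheta e'$. Let $Y$ be the mean of $\partial_x\Psi$ on the segment from $x_{k-1}$ to $x'_{k-1}$. Then

$$x''_k-x_k=(A_k+Y)a+(1-\vartheta)Y(e'-e''),\qquad|A_k+Y|\le\rho,\quad|Y|\le\Lambda.$$

We have $|a|^2=(1-\vartheta)|e''|^2+\vartheta|e'|^2-\vartheta(1-\vartheta)|e'-e''|^2$ and $\rho\vartheta\ge(1-\vartheta)\Lambda^2T$. The Cauchy–Schwarz inequality therefore gives

$$|x''_k-x_k|^2\le\rho|a|^2+T(1-\vartheta)^2\Lambda^2|e'-e''|^2\le\rho(1-\vartheta)|e''|^2+\rho\vartheta|e'|^2.$$

Taking suprema, the error $E''$ of $x''$ satisfies $E''^2\le\frac{\vartheta T}{1+\vartheta T}E'^2$. Thus $E''\le(1-\nu)E'$, with $\nu=1/(2+4\Lambda^2T^2)$.

Equation (13) is linear in $x''$, with forcing bounded by $2+\sqrt d\,2^s$. After rescaling, Theorem 3 with $M=1$ evaluates it within $\nu\varepsilon/4$. Start from $x'=0$ and repeat $\lceil\nu^{-1}\ln(4/\varepsilon)\rceil$ times. The error never exceeds $1$, and it ends at most $\varepsilon/2$. Proposition 1 completes the proof. ∎

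**Proof of Proposition 3.**

*Timer.* Define

$$\pi_k=\operatorname{sat}(\chi_k-1),\qquad\omega_k=\lambda(1-\pi_k)\omega_{k-1}+\pi_k,$$

$$r_k=\max\{\operatorname{sat}(\chi_k),\operatorname{sat}(2-4\omega_k)\},\qquad\tau_k=-H\log_2\max\{\omega_k,1/4\}.$$

Then $0\le\lambda\omega_{k-1}\le\omega_k\le1$ and $\tau_k\in[0,2H]$. If $\chi_t\ge2$, then $\omega_t=1$, so $\omega\ge1/2$ and $r=\operatorname{sat}(\chi)$ on $[t,t+H]$. If $r_t<1$, then $\pi_t=0$ and $\omega_t=\lambda\omega_{t-1}>1/4$. This cannot last $2H$ steps, because $\lambda^{2H}=1/4$.

Fix $k$, and let $k_0\le k$ be the last time at which $r=1$. Then $k-k_0<2H$, and $\tau_t=\tau_{k_0}+t-k_0$ on $[k_0,k]$.

*Bits.* On $[-2^p,2^p]$, the function $\operatorname{dist}$ takes $O(p)$ operations. Take the absolute value, apply $\tau\mapsto|\tau-2^i|$ for $i=p-1,\dots,0$, and finish with $\min\{\tau,1-\tau\}$.

Suppose first that $\operatorname{dist}(\tau_k)\le3/8$. The same then holds on $[k_0,k]$, where the nearest integer $\nu_t\in[0,2H]$ to $\tau_t$ increases by one at each step. Starting from $\tau'=\tau_t$, for $i=\log_2(2H),\dots,0$ set

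$$\beta^i_t=\operatorname{sat}\big(4(\tau'-2^i+5/8)\big),\qquad\tau'\leftarrow\tau'-2^i\beta_t^i.$$

These signals always lie in $[0,1]$. On $[k_0,k]$ they are the binary digits of $\nu_t$.

*Tree.* Let $\Gamma_t$ be the affine map $z_{t-1}\mapsto z_t$ in (5), represented by its coefficients. The map $\Gamma_{k_0}$ is constant. Put $\Pi_t^0=\Gamma_t$, and for each bit $i$ define

$$U_t=\lambda\beta_t^iU_{t-1}+(1-\beta_t^i)\Pi_t^i,\qquad V_t=\lambda\beta_t^iV_{t-1}+1-\beta_t^i,$$

$$\Pi_t^{i+1}=(1-\beta_t^i)\Pi_t^i+\beta_t^i\,\Pi_t^i\circ Z_t^i.$$

Here $Z_t^i$ is $U_t/\max\{V_t,1/4\}$ with its entries clipped. The clipping level is $2^{\mathrm{poly}(n)}$ and exceeds the coefficients of every composition of at most $2H$ consecutive maps $\Gamma_t$. Such a level exists because the linear parts of these compositions have norm at most $M$. There are $O(\log H)$ bits, so the circuit is small.

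We claim that, for $t\in[k_0,k]$,

$$\Pi_t^i=\Gamma_t\circ\cdots\circ\Gamma_{\max\{k_0,\;t-(\nu_t\bmod2^i)\}}.$$

This is true for $i=0$, and it passes from $i$ to $i+1$ if $\beta_t^i=0$. If $\beta_t^i=1$, let $t'=t-(\nu_t\bmod2^i)-1$. There are two cases.

- If $t'<k_0$, the map $\Pi_t^i$ is constant. Then $\Pi_t^{i+1}=\Pi_t^i$, as required.
- If $t'\ge k_0$, the bit $\beta^i$ is $0$ at $t'$ and $1$ on $[t'+1,t]$. Thus $V_t=\lambda^{t-t'}\ge1/4$ and $Z_t^i=\Pi_{t'}^i$. Since $\nu_{t'}\bmod2^i=2^i-1$, the claim follows.

For $2^i=4H$, the claim shows that $\Pi_k^i$ is the constant map with value $z_k$.

*Offset.* Run a second copy of the bits and the tree with $\tau+1/2$ in place of $\tau$. It is correct when $\operatorname{dist}(\tau_k)\ge1/8$. Average the constant terms of the two results, giving weight $\operatorname{sat}(4\operatorname{dist}(\tau_k)-1/2)$ to the second. Only correct copies receive positive weight, so the output is $z_k$.

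*Error.* Unroll (5) back to $k_0$. This writes $z_k-x'_k$ as a convex combination of the vectors $A'_k\cdots A'_{t+1}(v_t-x'_t)$ with $k_0\le t\le k$ and $r_t>0$, which proves (6). ∎

**Proof of Proposition 4.** For each given signal $w$, take $n\lceil D/Q\rceil+1$ consecutive relays whose controls alternate between $w-1$ and $-w-1$. Connect all the relays in one series, each using the output of its predecessor as reference. The first reference is $0$, and $z$ is the last output.

By (5), each relay preserves the bound $\|\cdot\|_*\le1$. Also $\|x'\|_*\le1$. Apply (6) backwards along the series. We obtain times $t_1\le t_2\le\dots\le k$ such that the $i$-th relay has $r>0$ at $t_i$, and

$$|z_k-x'_k|_k\le\rho'^{\,k-t_1}\le1.$$

Suppose that $w$ is armed throughout $[k-D,k]$ and that $t_1>k-D$. At the times belonging to the relays of $w$, we have $r=\operatorname{sat}(\pm w-1)>0$. So $|w|>1$ at these times, with alternating signs. By sparsity, any $n+1$ successive ones span more than $Q$. Together they span more than $D$, a contradiction. Hence $k-t_1\ge D$. ∎

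**Proof of Proposition 5.** We argue by induction on $j$, so Proposition 4 is available at level $j$.

The operator $Q\nabla(1+Q\nabla)^{-1}=1-(1+Q\nabla)^{-1}$ has norm at most $2$ on bounded scalar signals. Thus $|\nabla^ng|\le(2/Q)^n$. Since $\kappa\ge12\eta$, a pacemaker satisfies $|\nabla^nw|\le(2/Q)^n/\eta$. By (1) with $U=q$, on any interval $[t,t+Q]$ it is within $\binom Qn(2/Q)^n/\eta\le1$ of a polynomial of degree less than $n$. That polynomial has the strict sign of $w$ wherever $|w|>1$, and it cannot change sign $n$ times. So $w$ is $Q$-sparse.

Next, $\rho'^{\,D}\le2^{-n^2}\le\eta$ and $D\le K$. Under the hypothesis, the signal $X^i-FX^{i-1}$ has adapted norm at most $\eta$ on $[k-K,k]$ and at most $1$ earlier. Hence $[X^i-FX^{i-1}]_k\le\eta$. By (7) and induction on $i$, $[X^i-F^ib]_k\le i\eta$. ∎

**Proof of Proposition 6.** Shift time so that $t_0=0$.

*Case 1: some entry $g$ of $\pm G$ has $(\nabla g)_t\ge24\eta$ at some $t\in\mathcal I$.*

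Choose $\kappa\in\mathcal K$ with $2\kappa\le(\nabla g)_t<4\kappa$. Then $\kappa\le1$, so $4\kappa\in\mathcal K$. At time $t$, the pacemaker for $(g,\kappa)$ is at least $3$, and the one for $(g,4\kappa)$ is below $-3$. Neither fires, so $\kappa<\nabla g<8\kappa$ throughout $\mathcal I$.

The phase $g/(64K\kappa)$ therefore advances by between $1/(64K)$ and $1/(8K)$ at each step. Within $64K$ steps it visits $[3/8,5/8]$ modulo $1$, where the control of the drift candidate is at least $2$. Within the next $64K$ steps it crosses $[3/4,5/4]$ modulo $1$, spending there at least $2K+1$ consecutive steps. At those steps $\chi\le0$, and so $r=0$, because $H\ge128K$.

By (6), the error of this relay never exceeds $T$. At the last $K+1$ of those steps it is at most $T\rho^K\lesssim\eta$.

*Case 2: all entries of $\nabla G$ have modulus below $24\eta$ on $\mathcal I$.*

Then

$$|G_t-G_{t'}|\lesssim\eta\qquad\text{for }t,t'\in\mathcal I. \tag{14}$$

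Identify $c\in\mathbb R^m$ with the polynomial $c(\zeta)=\sum_{i=1}^mc_i\zeta^i$. If $\|c\|_1\lesssim1$, then (10) gives $|X_tc-(c(F)b)_t|\lesssim\eta$ on $\mathcal I$. For such $c$ we use two implications.

- **(A)** If $c^\top G_tc\lesssim\eta$ for some $t\in\mathcal I$, then $[c(F)b]_k\lesssim\sqrt\eta$ for all $k\in[K,2K]$.
- **(B)** If $[c(F)b]_k\lesssim\sqrt\eta$ for all $k\in[K,2K]$, then $c^\top G_tc\lesssim\eta$ for all $t\in\mathcal I$.

For (A), Markov's inequality gives an index $i\le2nQ$ with $\gamma_i\ge1/(4nQ+2)$. For $t\in[0,2K]$, (8) and (14) yield $\gamma_i|X_tc|^2\le c^\top G_{t+i}c\lesssim\eta$. The times $t<0$ contribute at most $\theta^K\|c\|_1\lesssim\eta$ to $[c(F)b]_k$.

For (B), a union bound over the $n$ geometric variables gives $\sum_{i>K}\gamma_i\le n2^{-n^2}\lesssim\eta$. By (8), $c^\top G_{2K}c\lesssim\eta$, and (14) extends this to $\mathcal I$.

*Step 1: a relation at one time persists.* The $d+1$ vectors $(F^{n+i}b)_K$, $0\le i\le d$, are linearly dependent. So there is a real polynomial $p$ of degree at most $d$, with $\|p\|_1=1$, such that $(F^np(F)b)_K=0$. It follows that $(S^jF^np(F)b)_{K+j}=0$ for every $j\ge0$.

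For $j\in\mathbb Z$, define

$$\psi_j(\zeta)=\sum_{\nu<n}\binom j\nu(nQ)^{-\nu}(\zeta-1)^\nu\zeta^{n-\nu},\qquad c^{(j)}=\psi_jp.$$

Then $\psi_j(1)=1$, and $c^{(j)}$ has degree at most $m$ and no constant term. Let $\Delta$ be the forward difference in $j$. Since $\Delta\binom j\nu=\binom j{\nu-1}$, for $l\ge0$ and $0\le j\le nQ$ we have

$$\|\Delta^l\psi_j\|_1\le\Big(\frac2{nQ}\Big)^l\Big(1+\frac2{nQ}\Big)^j\le e^2\Big(\frac2{nQ}\Big)^l. \tag{15}$$

The same bound holds for $c^{(j)}$.

By (7), $\psi_j(F)=\sum_{\nu<n}\binom j\nu(S-1)^\nu F^n$, and $(S-1)^nF^n$ has norm at most $(2/(nQ))^n$. For $0\le j\le nQ$, formula (1) with $U=S$ gives

$$|(c^{(j)}(F)b)_{K+j}|\le\binom jn\Big(\frac2{nQ}\Big)^n\le\eta.$$

With $V=X^\top X$, we conclude that

$$|V_{K+j}\,c^{(j)}|\lesssim\eta\qquad\text{for }0\le j\le nQ. \tag{16}$$

Let $\varphi$ be the $n$-fold convolution of the uniform distribution on $\{0,\dots,Q-1\}$. It satisfies $\sum_j|\Delta^\nu\varphi_j|\le(2/Q)^\nu$ for $\nu\le n$. Put $a_j=\varphi_jc^{(j)}$. For $l\le n$, the product rule reads

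$$\Delta^la_j=\sum_{\nu\le l}\binom l\nu\,\Delta^\nu\varphi_j\;\Delta^{l-\nu}c^{(j+\nu)}.$$

Its nonzero terms have $0\le j+\nu\le nQ$, so (15) gives $\sum_j\|\Delta^la_j\|_1\le e^2(4/Q)^l$. Hence $\sum_j\|(1-Q\Delta)^na_j\|_1\le e^25^n$.

Since $V=(1+Q\nabla)^nG$, summation by parts yields

$$\sum_j(V_{K+j}-G_K)\,a_j=\sum_j(G_{K+j}-G_K)\,(1-Q\Delta)^na_j.$$

Only indices $-n\le j\le nQ$ occur on the right, so this vector has norm $\lesssim\eta$ by (14).

Put $\psi=\sum_j\varphi_j\psi_j$. Then $\psi(1)=1$, $\|\psi\|_1\le e^2$, and $\sum_ja_j$ is the coefficient vector of $\psi p$. Together with (16), we get $|G_K\sum_ja_j|\lesssim\eta$. By (A),

$$[p(F)\psi(F)b]_k\lesssim\sqrt\eta\qquad\text{for }k\in[K,2K]. \tag{17}$$

*Step 2: removal of the roots near $1$.* Obtain $\tilde p$ from $p$ by dividing out the factors $\zeta-\zeta_i$ for all roots with $|\zeta_i-1|\le1/(6T)$. The polynomial $\tilde p$ is real. For such a root, (7) gives $[(F-\zeta_i)v]_k\ge[v]_k/(6T)$. As $(6T)^d\lesssim1$, (17) also holds with $\tilde p$ in place of $p$.

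Each removed factor has $1$-norm at most $3$. Each remaining root satisfies $1+|\zeta_i|\le13T|1-\zeta_i|$. Thus both $\|\tilde p\|_1$ and $\|p\|_1=1$ are at most $(13T)^d|\tilde p(1)|$. The polynomial $c^\circ=\psi\tilde p/\tilde p(1)$ therefore satisfies

$$c^\circ(1)=1,\qquad\|c^\circ\|_1\lesssim1,\qquad[c^\circ(F)b]_k\lesssim\sqrt\eta\quad\text{for }k\in[K,2K].$$

*Step 3: extrapolation.* Fix $k\in[K,2K]$ and write $c=\hat c_k$. By minimality and (B),

$$c^\top(G_k+\eta I)c\le c^{\circ\top}(G_k+\eta I)c^\circ\lesssim\eta.$$

Hence $\|c\|_1\lesssim1$, and (A) gives $[c(F)b]_k\lesssim\sqrt\eta$. By (7), $1-F^i=nQ(1-S)\sum_{l=1}^iF^l$. Since $\sum_ic_i=1$, it follows that

$$x-nQ\sum_{i=1}^mc_i\sum_{l=1}^iF^lb=(1-S)^{-1}c(F)b.$$

At time $k$, the right side has adapted norm at most $2T[c(F)b]_k\lesssim\sqrt\eta$. By (10), the left side differs from the error of the candidate (11) by $\lesssim\eta$. ∎

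**Proof of Theorem 3.** There are $J+1\le n$ levels, each with $\mathrm{poly}(n)$ pacemakers, relays and candidates. All relay inputs have a common bound $2^{\mathrm{poly}(n)}$. So the circuit of Sections 5.3 and 5.4 is small.

*Every window contains an accurate stretch.* Fix $k$ and put $t_j=k-H+130Kj$, so that $t_{J+2}\le k$. Call level $j$ *awake* if one of its pacemakers fires on $[t_0,t_{j+1}]$. That pacemaker is then armed throughout $[t_{j+1},k]$.

If level $J$ is awake, Proposition 4 bounds the error of the top-level candidate on $[k-K,k]$ by $T\rho^K\lesssim\eta$. Otherwise, let $j$ be the first level that is not awake. By Proposition 5, (10) holds at this level on $[t_j+2K,t_{j+1}]$, and Proposition 6 applies to this interval. In both cases, some candidate has error $\lesssim\sqrt\eta$ at $K+1$ consecutive times of $[k-H,k]$.

*The circuit recognizes it.* For each candidate $z$, compute

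$$e^z_t=\rho\,e^z_{t-1}+M\|z_t-A_tz_{t-1}-b_t\|_1.$$

Then $|z_t-x_t|_t\le e^z_t$ for all $t$. At the end of an accurate stretch, the last $K$ residuals are $\lesssim\sqrt\eta$. The earlier ones are $\lesssim\eta^{-1/2}$ and are damped by $\rho^K\le\eta$. So $e^z_t\lesssim\sqrt\eta$ at that time, and hence $e^z_t\le\varepsilon/2$.

*A last relay fills the gaps.* Define

$$w^z=\max\{\varepsilon-e^z,0\},\qquad w=\sum_zw^z,\qquad v=\frac{\sum_zw^zz}{\max\{w,\varepsilon/4\}},\qquad\chi=\frac{8w}\varepsilon-2.$$

The output is the relay for $(A,b)$ with reference $v$ and control $\chi$. Every window $[k-H,k]$ contains a time with $\chi\ge2$, so $r=\operatorname{sat}(\chi)$ at all times.

If $r_t>0$, then $w_t>\varepsilon/4$. In that case $v_t$ is a convex combination of candidates with $e^z_t<\varepsilon$, so $|v_t-x_t|_t\le\varepsilon$. By (6), the output is within $\varepsilon$ of $x_k$ for every $k$. ∎
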